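\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\begin{document}

\begin{center}
\textbf{\Large A SECOND MOMENT PROOF OF CONVERGENCE\\[1ex]
FOR TD(0) WITH GOSSIP}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{.3in}

\noindent \textbf{\large Abstract:} Mathkar and Borkar showed that TD(0) converges almost surely on a network of agents who use different features and bootstrap from randomly polled neighbors. We give a short, self-contained proof for both discounted and average cost, under the original hypotheses. A variance bound and a scalar recursion replace the theory of stochastic approximation.

\section{Introduction}

Temporal difference learning with linear features is a standard method of policy evaluation (Bertsekas and Tsitsiklis 1996; Tsitsiklis and Van Roy 1997, 1999). Mathkar and Borkar (2013) introduced a gossip version of it and proved almost sure convergence for discounted and average cost (their Theorems 2 and 4). They identify the mean dynamics with those of ordinary TD(0) on a product chain. The hard steps, showing that the iterates stay bounded and that the Markov noise averages out, are then supplied by general theorems from Borkar (2008). These steps can also be handled by a stability theorem for Markov noise (Liu, Chen and Zhang 2025), by a supermartingale along a subsequence of times (Bertsekas and Tsitsiklis 1996; Qian et al.\ 2024; Zhang 2025), or by a Liapunov function corrected through the Poisson equation (Liu, Xie and Zhang 2026). The subsequence arguments and the pathwise analyses of linear recursions (Kouritzin 1996; Tadi\'c 2004) are the nearest relatives of the proof below.

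This note does both steps at once. Cut time into blocks on which the step-sizes add up to about $h$, a small number that is held fixed. The second moments of the noise totals over the blocks are summable, so these totals tend to zero almost surely. Each late block therefore contracts the error by a fraction of order $h$ and adds $O(h^2)$ to it. The limiting error is $O(h)$, and $h$ is arbitrary. No o.d.e., Poisson equation, maximal inequality or martingale convergence theorem is used, and boundedness needs no separate proof. The only result quoted is the geometric convergence of a finite irreducible aperiodic chain.

Section 2 contains this argument and the discounted theorem. Section 3 deduces the average cost theorem. Section 4 compares the proof with earlier ones and gives the origin of its ingredients.

\section{Discounted cost}

Throughout, the step-sizes are deterministic and satisfy
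\[
\gamma_t>0,\qquad \sum_t\gamma_t=\infty,\qquad \sum_t\gamma_t^2<\infty .
\]
They need not be monotone. We write $|\cdot|$ for the Euclidean norm of a vector or of the entries of a matrix, so that $|Mx|\le |M||x|$. A square matrix $A$, symmetric or not, is called \textit{positive definite} if $x^TAx>0$ for all $x\neq0$. Such a matrix is invertible.

We begin with a general linear recursion in $\R^d$,
\begin{equation}
x_{t+1}=x_t+\gamma_t(b_t-A_tx_t), \label{lin}
\end{equation}
with arbitrary $x_0$. Collect its random coefficients in the matrix $H_t:=[A_t:b_t]$.

\textbf{Theorem 1:} Let the $H_t$ be bounded by a constant. Suppose that there are a fixed matrix $H=[A:b]$, with $A$ positive definite, and a constant $C$ such that
\begin{equation}
E\Big|\sum_{t\in B}\gamma_t(H_t-H)\Big|^2\le C\sum_{t\in B}\gamma_t^2 \label{var}
\end{equation}
for every finite interval $B$ of times. Then $x_t\to x^*:=A^{-1}b$ a.s.

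\textbf{Proof:} Replacing $x_t$ by $x_t-x^*$ and $b_t$ by $b_t-A_tx^*$, we may take $b=0$. Dividing $H_t$ and $H$ by a constant and multiplying $\gamma_t$ by it, we may take $|H_t|,|H|\le1$. Both changes preserve the hypotheses, with a new $C$. Choose $a\in(0,1]$ such that $x^TAx\ge a|x|^2$ for all $x$.

Fix $h\in(0,a/20]$ and a time $t_0$ from which on $\gamma_t\le h$. Form consecutive blocks $B_\ell=\{t_\ell,\dots,t_{\ell+1}-1\}$, closing each one as soon as its total step $h_\ell:=\sum_{t\in B_\ell}\gamma_t$ reaches $h$. The blocks are deterministic, and finite because $\sum_t\gamma_t=\infty$. Also $h_\ell\le2h$, and $h_\ell\to h$ because $\gamma_t\to0$. By (\ref{var}),
\[
E\sum_\ell\Big|\sum_{t\in B_\ell}\gamma_tH_t-h_\ell H\Big|^2\le C\sum_t\gamma_t^2<\infty .
\]
So the series is a.s.\ finite and its terms tend to zero. Hence, almost surely,
\begin{equation}
\Big|\sum_{t\in B_\ell}\gamma_tH_t-hH\Big|\le h^2\quad\text{for all large }\ell. \label{avg}
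\end{equation}

Fix a sample path on which (\ref{avg}) holds. Put $u_\ell:=x_{t_\ell}$ and $\Delta_\ell:=\max_{t\in B_\ell}|x_t-u_\ell|$. By (\ref{lin}), $\Delta_\ell\le2h(1+|u_\ell|+\Delta_\ell)$. Since $2h\le1/2$,
\begin{equation}
\Delta_\ell\le4h(1+|u_\ell|). \label{osc}
\end{equation}
Summing (\ref{lin}) over a block gives
\[
u_{\ell+1}=u_\ell+\sum_{t\in B_\ell}\gamma_t(b_t-A_tu_\ell)-\sum_{t\in B_\ell}\gamma_tA_t(x_t-u_\ell).
\]
For large $\ell$, the first sum is within $h^2(1+|u_\ell|)$ of $-hAu_\ell$, by (\ref{avg}). The second has norm at most $2h\Delta_\ell\le8h^2(1+|u_\ell|)$. Moreover,
\[
|u_\ell-hAu_\ell|\le\sqrt{1-2ah+h^2}\,|u_\ell|\le(1-ah+h^2)|u_\ell| .
\]
Adding these bounds and using $10h\le a/2$, we get for large $\ell$
\[
|u_{\ell+1}|\le(1-ah)|u_\ell|+10h^2(1+|u_\ell|)\le\Big(1-\frac{ah}{2}\Big)|u_\ell|+10h^2 .
\]
Iterating, $\limsup_\ell|u_\ell|\le20h/a\le1$. By (\ref{osc}), $\limsup_t|x_t|\le20h/a+8h$. This holds a.s.\ for each $h$. Let $h\downarrow0$ along a sequence. \hfill $\Box$

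We turn to the gossip scheme. Let $\{X_t\}$ be a Markov chain on a finite set $S$, with any initial law, transition matrix $P=[[p(x,y)]]$ and transition costs $c(x,y)$. Let $\alpha\in(0,1)$ be the discount factor. Agent $i\in\{1,\dots,n\}$ has a feature map $\phi^i:S\to\R^{n_i}$, and $\Phi^i$ is the matrix with rows $\phi^i(x)^T$. At time $t$ it polls an agent $Y^i_t$, who equals $j$ with probability $q(i,j)$, independently of $\{X_s,\ s\le t;\ Y^i_s,\ s<t\}$. Starting from arbitrary weights, it updates them by
\begin{equation}
r^i_{t+1}=r^i_t+\gamma_t\phi^i(X_t)\Big[c(X_t,X_{t+1})+\alpha\,\phi^{Y^i_{t+1}}(X_{t+1})^Tr_t^{Y^i_{t+1}}-\phi^i(X_t)^Tr^i_t\Big]. \label{td}
\end{equation}
The assumptions are those of Mathkar and Borkar, with their labels:
\begin{itemize}
\item \textbf{(A1)} Every $\Phi^i$ has full column rank.
\item \textbf{(A2)} $P$ is irreducible and aperiodic.
\item \textbf{(A3)} $Q=[[q(i,j)]]$ is irreducible and aperiodic, and its columns, like its rows, sum to one.
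\end{itemize}
By (A2), $P$ has a stationary law $\eta$ with positive entries, and
\begin{equation}
|P^t(x,y)-\eta(y)|\le C_0\theta^t\qquad(x,y\in S,\ t\ge0) \label{mix}
\end{equation}
for some $C_0<\infty$ and $\theta\in(0,1)$ (Levin and Peres 2017, Theorem 4.9). Put
\[
w_{ij}(x,y):=\eta(x)p(x,y)q(i,j).
\]

\textbf{Lemma 1:} Fix $i$ and a real function $f$ on $S\times S\times\{1,\dots,n\}$. Then (\ref{var}) holds with $f_t:=f(X_t,X_{t+1},Y^i_{t+1})$ in place of $H_t$ and $\bar f:=\sum_{x,y,j}w_{ij}(x,y)f(x,y,j)$ in place of $H$.

\textbf{Proof:} Let $F(x,y):=\sum_jq(i,j)f(x,y,j)$. Then $f_t-\bar f$ is the sum of the bounded terms
\[
\xi'_t:=f_t-F(X_t,X_{t+1}),\qquad \xi''_t:=F(X_t,X_{t+1})-\bar f .
\]
Let $s<t$. Since $Y^i_{t+1}$ is independent of $(\xi'_s,X_t,X_{t+1})$, we have $E[\xi'_s\xi'_t]=0$. By the Markov property and (\ref{mix}),
\[
E[\xi''_t\mid X_0,\dots,X_{s+1}]=\sum_{x,y}\big(P^{t-s-1}(X_{s+1},x)-\eta(x)\big)p(x,y)F(x,y)=O(\theta^{t-s}).
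\]
Thus both $\xi=\xi'$ and $\xi=\xi''$ satisfy $|E[\xi_s\xi_t]|\le C_1\theta^{|t-s|}$ for all $s,t$ and some constant $C_1$. For each of them,
\[
E\Big(\sum_{t\in B}\gamma_t\xi_t\Big)^2\le C_1\sum_{s,t\in B}\frac{\gamma_s^2+\gamma_t^2}{2}\,\theta^{|t-s|}\le\frac{2C_1}{1-\theta}\sum_{t\in B}\gamma_t^2 .
\]
The triangle inequality in $L^2$ finishes the proof. \hfill $\Box$

Stack the weights into $r=(r^1,\dots,r^n)$ and write $v_i(x):=\phi^i(x)^Tr^i$. Then (\ref{td}) has the form (\ref{lin}), where the parts of $A_tr$ and $b_t$ belonging to agent $i$ are
\[
(A_tr)^i=\phi^i(X_t)\big[v_i(X_t)-\alpha v_{Y^i_{t+1}}(X_{t+1})\big],\qquad b_t^i=\phi^i(X_t)c(X_t,X_{t+1}).
\]
Every entry of $[A_t:b_t]$ is of the kind treated in Lemma 1. So these matrices are bounded, and (\ref{var}) holds with
\[
(Ar)^i=\sum_{x,y,j}w_{ij}(x,y)\phi^i(x)\big[v_i(x)-\alpha v_j(y)\big],\qquad b^i=\sum_x\eta(x)\phi^i(x)\bar c(x),
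\]
where $\bar c(x):=\sum_yp(x,y)c(x,y)$. In the notation of Mathkar and Borkar,
\begin{equation}
A=n\Psi^T\nu(I-\alpha\rho)\Psi,\qquad b=n\Psi^T\nu\tilde c . \label{dict}
\end{equation}
Here $\Psi:=\mathrm{diag}(\Phi^1,\dots,\Phi^n)$, $\nu:=\frac1nI_n\otimes\mathrm{diag}(\eta)$, $\rho:=Q\otimes P$, and $\tilde c$ consists of $n$ stacked copies of $\bar c$.

\textbf{Lemma 2:} For every $r$ and every $\alpha\in(0,1]$,
\[
r^TAr=(1-\alpha)\sum_{i,x}\eta(x)v_i(x)^2+\frac\alpha2\sum_{i,j,x,y}w_{ij}(x,y)\big(v_i(x)-v_j(y)\big)^2 .
\]

\textbf{Proof:} We have $\sum_{j,y}w_{ij}(x,y)=\eta(x)$. Since $\eta$ is stationary and the columns of $Q$ sum to one, also $\sum_{i,x}w_{ij}(x,y)=\eta(y)$. On expanding the square, both sides equal $\sum_{i,x}\eta(x)v_i(x)^2-\alpha\sum_{i,j,x,y}w_{ij}(x,y)v_i(x)v_j(y)$. \hfill $\Box$

\textbf{Theorem 2} (Mathkar and Borkar 2013, Theorem 2)\textbf{:} Under (A1)--(A3), the equation
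\[
\Psi^T\nu\tilde c+\alpha\Psi^T\nu\rho\Psi r-\Psi^T\nu\Psi r=0
\]
has exactly one solution $r^*$, and the iterates (\ref{td}) satisfy $r_t\to r^*$ a.s.

\textbf{Proof:} By (\ref{dict}), the equation is $Ar=b$. If $r\ne0$, then some $v_i(x)\ne0$ by (A1), so $r^TAr>0$ by Lemma 2. Theorem 1 applies. \hfill $\Box$

\section{Average cost}

The average cost is $\mu^*:=\sum_x\eta(x)\bar c(x)$. The scheme now has no discounting and carries an estimate $\mu_t$ of $\mu^*$. With $c_t:=c(X_t,X_{t+1})$ and any constant $k>0$, it reads
\begin{equation}
\begin{aligned}
r^i_{t+1}&=r^i_t+\gamma_t\phi^i(X_t)\Big[c_t-\mu_t+\phi^{Y^i_{t+1}}(X_{t+1})^Tr_t^{Y^i_{t+1}}-\phi^i(X_t)^Tr^i_t\Big],\\
\mu_{t+1}&=\mu_t+k\gamma_t(c_t-\mu_t).
\end{aligned} \label{tda}
\end{equation}
Define $A_t,b_t,A,b$ as before, with $\alpha=1$, and let $e$ be the vector of ones. There is one further assumption:\footnote{Mathkar and Borkar also list a label (A5), which is not defined in their paper. Nothing beyond (A1)--(A3) and (A6) is needed.}
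\begin{itemize}
\item \textbf{(A6)} $e$ is not in the range of $\Psi$.
\end{itemize}

\textbf{Lemma 3:} Under (A1)--(A3) and (A6), $A$ is positive definite for $\alpha=1$.

\textbf{Proof:} Suppose $r^TAr\le0$. By Lemma 2, $v_i(x)=v_j(y)$ whenever $q(i,j)p(x,y)>0$. By (\ref{mix}) and its analogue for $Q$, there is an $N$ such that all entries of $P^N$ and $Q^N$ are positive. Given any $i,j,x,y$, follow an $N$-step path of $Q$ from $i$ to $j$ alongside an $N$-step path of $P$ from $x$ to $y$. This gives $v_i(x)=v_j(y)$. So $\Psi r$ is a multiple of $e$. It is zero by (A6), and then $r=0$ by (A1). \hfill $\Box$

\textbf{Theorem 3} (Mathkar and Borkar 2013, Theorem 4)\textbf{:} Under (A1)--(A3) and (A6), the equation
\[
\Psi^T\nu\tilde c-\mu^*\Psi^T\nu e+\Psi^T\nu\rho\Psi r-\Psi^T\nu\Psi r=0
\]
has exactly one solution $r^*$. For every $k>0$, the iterates (\ref{tda}) satisfy $\mu_t\to\mu^*$ and $r_t\to r^*$ a.s.

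\textbf{Proof:} Let $g_t$ be the stack of the vectors $\phi^i(X_t)$. Its stationary mean is $g:=n\Psi^T\nu e$. The equation is $Ar=b-\mu^*g$, which has a unique solution by Lemma 3. For any $\epsilon>0$, the vector $(r_t,\mu_t/\epsilon)$ obeys (\ref{lin}) with coefficients
\[
\begin{bmatrix}A_t&\epsilon g_t\\0&k\end{bmatrix},\qquad
\begin{bmatrix}b_t\\kc_t/\epsilon\end{bmatrix}.
\]
These are bounded, and by Lemma 1 they satisfy (\ref{var}) with the means
\[
\begin{bmatrix}A&\epsilon g\\0&k\end{bmatrix},\qquad
\begin{bmatrix}b\\k\mu^*/\epsilon\end{bmatrix}.
\]
The mean matrix is positive definite at $\epsilon=0$ by Lemma 3, hence also for small $\epsilon>0$. For such an $\epsilon$, Theorem 1 gives $(r_t,\mu_t/\epsilon)\to(r^*,\mu^*/\epsilon)$ a.s. \hfill $\Box$

\section{Discussion}

\begin{enumerate}

\item \textit{Comparison with other proofs:}

The original proof quotes an averaging theorem and a stability theorem for Markov noise (Borkar 2008, pp.\ 74--75), along with definiteness lemmas of Tsitsiklis and Van Roy (1997, 1999). The stability theorem of Liu, Chen and Zhang (2025) rests on a compactness argument for rescaled trajectories. Theorem 1 and Lemmas 1--3 replace all of these inputs.

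Among recent proofs for linear TD, two avoid the o.d.e. The first, due to Qian et al.\ (2024), refines the proof of Proposition 4.8 in Bertsekas and Tsitsiklis (1996). Zhang (2025) chose it for formal verification, carried out for $\gamma_t=(t+2)^{-\beta}$ with $2/3<\beta<1$. It uses blocks whose total steps tend to zero at a suitable speed. The noise in each block is split into a martingale difference and a bias, the bias is shown to be of second order, and the Robbins--Siegmund theorem is applied. Holding the total step fixed removes the tuning, the splitting and that theorem. The noise in a block then has only to fall below the constant $h^2$, and (\ref{avg}) does not involve the iterates at all.

The second, due to Liu, Xie and Zhang (2026), solves a Poisson equation, corrects the Liapunov function, restores its nonnegativity and applies an almost-supermartingale theorem. Its drift inequality contains $|\gamma_{t+1}-\gamma_t|$, which need not be summable under the present hypotheses. Lemma 1 never compares successive steps. Both of these methods also give rates and cover nonlinear recursions, which is not attempted here.

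\item \textit{Origin of the ingredients:}

Blocks of fixed total step are a standard device of the o.d.e.\ method (Kushner and Clark 1978; Borkar and Meyn 2000). Elementary deterministic proofs from conditions on interval sums of the noise appear in Kulkarni and Horn (1996). For linear recursions, pathwise transfer of convergence from the coefficients to the iterates appears in Kouritzin (1996) and Kouritzin and Sadeghi (2015), for symmetric matrices and power-law steps, and in Tadi\'c (2004), who obtains rates without symmetry. Using second moments along a subsequence and boundedness to fill the gaps is the idea of Rajchman's strong law (see Chung 2001, Theorem 5.1.2). Lemma 2 is the Dirichlet form identity for TD (Ollivier 2018; Liu and Olshevsky 2021), written for the product chain of Mathkar and Borkar. Reweighting the coordinate $\mu$ follows Tsitsiklis and Van Roy (1999). No novelty is claimed for these devices or for the statement of Theorem 1. The contribution is the short complete proof obtained by combining them.

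\item \textit{Scope:}

The polls of different agents may be dependent, since Lemma 1 treats one agent at a time. Irreducibility and aperiodicity of $Q$ enter only in Lemma 3, so Theorem 2 holds for every doubly stochastic $Q$. The case $n=1$ is ordinary TD(0) on a finite irreducible aperiodic chain. The approximation error bounds of Mathkar and Borkar, and their remark on countable state spaces, are separate from the convergence theorems and are not treated here.

\end{enumerate}

\end{document}
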